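# The Price of Scalable Greedy Selection under Weak Subadditivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy selection of $k$ out of $d$ features is sequential and needs every feature in one place. Khanna et al. (2017) studied distributed selection through two parameters of the objective, the submodularity ratio $\gamma$ and the subadditivity ratio $\nu$. They analyzed two rounds on machines that hold about $\sqrt{dk}$ features.

In this paper we determine what these parameters guarantee with memory $M$ and $R$ rounds. The optimal approximation ratio follows a staircase with steps $1,\ \nu/2,\ \nu^2/(2+\nu),\ \nu^2/4,\dots$, where step $r$ has order $r^{-\log_2(2/\nu)}$. Up to logarithmic factors, step $r$ is reached exactly when
$$MR^r\ge k(d/k)^{1/r}\qquad\text{or}\qquad R^{r+1}\ge k .$$
One reweighted version of stochastic greedy attains every step within a factor $1+O(1/(\gamma r))$, without knowing $\gamma$ or $\nu$. This factor also tends to $1$ as the benchmark becomes sparser than the output. The matching lower bound holds for every $\gamma<1$ and allows unlimited local computation. For a fixed number of rounds, it holds even for support selection with a strongly concave objective.

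## 1 Introduction

Sparse linear regression asks for $k$ of the $d$ columns of a design matrix that best explain a response. It is a special case of support selection for a concave function $g$, which maximizes
$$f(S):=\max_{\operatorname{supp}(\mathbf x)\subseteq S} g(\mathbf x)-g(\mathbf 0) \tag{1}$$
over $|S|\le k$. This set function is monotone but usually not submodular. Still, forward selection has ratio $1-e^{-\gamma}$, where $\gamma$ is the submodularity ratio [2]. Restricted strong concavity and smoothness bound $\gamma$ from below [3].

Forward selection makes $k$ successive scans of all features, which is too slow for large problems. Khanna et al. [1] therefore asked whether the fast algorithms for submodular functions [4, 5] remain valid under weak submodularity. They introduced the subadditivity ratio $\nu$ and gave the bound $\frac\nu2(1-e^{-\gamma})$ for a two-round algorithm. Their work leaves open whether more rounds can remove the factor $\nu/2$, and what smaller machines can achieve.

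We answer both questions through one tradeoff. Let $h$ be the function on $(0,\infty)$ that satisfies $h(2^i)=(2/\nu)^i$ for all integers $i$ and is linear in between. For machines that hold $M$ features, define
$$\sigma_r(R):=\frac{k}{R^r}\,\min\left\{\frac{(d/k)^{1/r}}{M},\ \frac1R\right\}. \tag{2}$$
The optimal ratio in $R$ rounds is essentially $1/h(r)$, where $r$ is the first index at which $\sigma_r(R)$ falls below $1$. Theorem 4 is the precise statement.

The paper makes four contributions.

1. We give a distributed algorithm that nearly attains $1/h(r)$ whenever $\sigma_r$ is small, for all $r$ at once (Theorem 1).
2. We show that the same method gives a constant factor in $O(k^{\epsilon}\log d)$ rounds of parallel evaluations, for every fixed $\epsilon>0$ (Theorem 2).
3. We prove that no algorithm beats $1/h(r)$ while $\sigma_{r-1}$ is large (Theorem 3).
4. We extend the lower bound to objectives of the form (1). We also show that a well-conditioned optimal support removes the staircase (Section 6).

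**Related Work.** For submodular functions, a random partition gives a constant factor in two rounds [6, 7]. Sample-and-prune gives a constant factor that does not deteriorate with the memory exponent [8]. Logarithmically many rounds of parallel evaluations give $1-1/e-\epsilon$ [9, 10, 11]. Our lower bound shows that the last two results have no constant-factor analogue for any fixed $\gamma<1$, even for subadditive functions.

For weakly submodular functions, $1-e^{-\gamma}$ is optimal with polynomially many evaluations [12]. Apart from [1], the closest work is by Qian and Singer [13]. They show that adaptive sampling fails on an example from [14], and obtain logarithmically many rounds under the stronger assumption of differential submodularity. Neagu et al. [15] analyze batch greedy under curvature assumptions. Their round lower bound concerns algorithms that see only the gains at their current set.

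Our proofs use several known ideas. The algorithm combines stochastic greedy [5] with Clarkson's iterative reweighting [16]. Its weight update is the Soft-Bayes rule [17], and it inspects a prefix of a random sequence, as adaptive sequencing does [18]. The lower bound uses Nemirovski's staggered offsets [19] and round elimination as in [9]. The hard function is related to the minimum of two counts in [14] and to subadditive functions defined by set cover [20].

## 2 Background

*Notation:* The ground set is $[d]=\{1,\dots,d\}$, with $d\ge2$ and $k\le d$. We write $f(j\mid L)=f(L\cup\{j\})-f(L)$ and $z_+=\max\{z,0\}$. Objectives are monotone and satisfy $f(\emptyset)=0$.

**Definition 1 (Submodularity ratio [2]).** A function has submodularity ratio at least $\gamma\in(0,1]$ if, for all disjoint $L,S$,
$$\sum_{j\in S}f(j\mid L)\ge\gamma\,\big(f(L\cup S)-f(L)\big).$$

**Definition 2 (Subadditivity ratio [1]).** A function has subadditivity ratio at least $\nu\in(0,1]$ if $f(A)+f(B)\ge\nu f(A\cup B)$ for all disjoint $A,B$.

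Let $\mathcal F(\gamma,\nu)$ be the class of objectives with both properties. An algorithm outputs at most $k$ features. We compare it with an arbitrary set $O$ of size at most $\alpha k$, where $\alpha\in(0,1]$. The usual approximation ratio is the case $\alpha=1$.

Our upper bounds use Definition 1 only for $|L|<k$ and $S\subseteq O$. They use Definition 2 only for $A,B\subseteq O$.

The function $h$ interpolates $x^\beta$, where $\beta=\log_2(2/\nu)\ge1$. It is therefore increasing and convex, with $x^\beta\le h(x)\le(2x)^\beta$. Since $h(2x)=(2/\nu)h(x)$, convexity gives
$$h(x+y)\le\big(h(x)+h(y)\big)/\nu. \tag{3}$$

### 2.1 Machines and Rounds

In each round, an algorithm with memory $M$ gives each of $\ell$ machines a *block* of at most $M$ features. It then learns $f(S)$ for every subset $S$ of every block. Blocks may overlap, and may depend on random coins and on all earlier answers. After $R$ rounds the algorithm outputs its set.

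Computation and the exchange of numbers are free in this model, which strengthens the lower bounds. Our algorithm makes polynomially many evaluations. Between rounds it only broadcasts a solution, computes sums and maxima, and draws samples.

We also consider the *adaptive* model [9]. There a round consists of polynomially many evaluations of $f$, all chosen before any of them is answered.

### 2.2 Reweighted Greedy Selection

Algorithm 1 divides stochastic greedy into $T\le k$ phases. After each phase it revisits one random step and finds the features that would have beaten the choice made there. Those features are sampled more often afterwards.

**Algorithm 1.** ReweightedGreedy$(k,T,s,W)$

Set $b=\lfloor k/T\rfloor$, $A_0=\emptyset$, and $w_0(j)=1$ for all $j$. For $t=1,\dots,T$:

1. Let $p_t$ be the distribution proportional to $w_{t-1}$, and let $B_0=A_{t-1}$. For $i=1,\dots,b$, draw $s$ features independently from $p_t$. Form $B_i$ by adding to $B_{i-1}$ a drawn feature of largest gain.
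2. Draw $I$ uniformly from $\{0,\dots,b-1\}$. Set $L_t=B_I$ and $\tau_t=f(B_{I+1})-f(B_I)$.
3. For every $j$, compute $e_t(j)=(f(j\mid L_t)-\tau_t)_+$. Let $\bar e_t=\sum_jp_t(j)e_t(j)$ and $x_t(j)=e_t(j)/\bar e_t$, with $0/0=0$.
4. Set $w_t(j)=w_{t-1}(j)\,(1+x_t(j)/W)$.
5. Let $j_t$ maximize $f(j\mid L_t)$. Let $A_t$ be the better of $B_b$ and $L_t\cup\{j_t\}$.

Return $A_T$.

Each phase adds at most $b$ features, so $|A_T|\le k$.

## 3 Distributed Greedy

For a submodular function, a feature whose gain becomes small can be forgotten. Under weak submodularity its gain can grow again. The following inequality takes the place of diminishing returns: it charges each feature at whichever of $r$ sets gives it the smallest gain. Proofs omitted from the text are in the appendix.

**Lemma 1.** *For $f\in\mathcal F(\gamma,\nu)$ and any sets $L_1,\dots,L_r$,*
$$f(O)\le\frac{h(r)}r\left(\sum_{i=1}^rf(L_i)+\frac1\gamma\sum_{j\in O}\min_i f(j\mid L_i)\right).$$

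We will apply Lemma 1 to $r$ of the sets revisited by Algorithm 1. Put
$$V=f(A_T),\qquad u_t=\max\Big\{b\tau_t,\ bs\,\bar e_t,\ \max_jf(j\mid L_t)\Big\},\qquad U=\sum_tu_t .$$
Call phase $t$ *good* if $u_t\le2U/T$. At least $T/2$ phases are good.

**Lemma 2.** *We have $f(L_t)\le V$ for all $t$, and $\mathbb E[U]\le3\,\mathbb E[V]$. In a good phase, every $j$ satisfies*
$$f(j\mid L_t)\le\min\left\{\frac{4U}k\Big(1+\frac{x_t(j)}s\Big),\ \frac{2U}T\right\}.$$

The weights limit both how often $x_t(j)$ is large and how large it can be.

**Lemma 3.** *Let $Z=de^{T/W}$. For $r\le T$, let $y_j$ be the $r$-th largest of $x_1(j),\dots,x_T(j)$. Then*
$$\sum_t\min\{x_t(j),W\}\le W\log_2Z\quad\text{for every }j,\qquad \sum_{j\in O}y_j\le Wk\,(Z/k)^{1/r}.$$

Together these give a bound for any choice of the parameters.

**Lemma 4.** *Let $2r\le T\le k$ and $\kappa=\min\{1,2(\log_2Z)/T\}$. Define*
$$\Gamma=\alpha\Big(1+\frac{W\kappa}s\Big)+\kappa^r\min\left\{\frac Ws\Big(\frac Zk\Big)^{1/r},\ \frac k{2T}\right\}.$$
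*Then $f(O)\le h(r)\big(1+\frac{12\Gamma}{\gamma r}\big)\,\mathbb E[V]$.*

*Proof.* Fix a run of the algorithm. Draw distinct good phases $t_1,\dots,t_r$ uniformly at random. Call $j$ *heavy* if $x_{t_i}(j)>W$ for all $i$.

By Lemma 3, at most $\log_2Z$ phases have $x_t(j)>W$. These form at most a fraction $\kappa$ of the good phases, so $j$ is heavy with probability at most $\kappa^r$. The same lemma shows that $\min\{x_{t_1}(j),W\}$ has mean at most $W\kappa$.

If $j$ is not heavy, then $\min_ix_{t_i}(j)\le\min\{x_{t_1}(j),W\}$. In all cases $\min_ix_{t_i}(j)\le y_j$, because the phases are distinct. Lemma 2 now gives
$$\min_if(j\mid L_{t_i})\le\frac{4U}k\Big(1+\frac{\min\{x_{t_1}(j),W\}}s\Big)+\mathbf 1[j\text{ heavy}]\cdot\min\left\{\frac{4Uy_j}{ks},\frac{2U}T\right\}.$$

Sum over $j\in O$, average over the chosen phases, and use the bound on $\sum_{j\in O}y_j$. It follows that some choice of phases has $\sum_{j\in O}\min_if(j\mid L_{t_i})\le4U\Gamma$. By Lemma 1,
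$$f(O)\le h(r)\Big(V+\frac{4U\Gamma}{\gamma r}\Big).$$
This holds for every run. Take expectations and use $\mathbb E[U]\le3\,\mathbb E[V]$. ∎

We can now state the distributed guarantee.

**Theorem 1.** *Let $M\ge2k$, $W=T\le k$ and $s=\lfloor(M-k)/b\rfloor$. Algorithm 1 runs in $2T$ rounds with memory $M$, on $\lceil d/(M-k)\rceil$ machines, with $O(T(d+M))$ evaluations. For every $f\in\mathcal F(\gamma,\nu)$ and every integer $1\le r\le T/2$,*
$$\mathbb E[f(A_T)]\ge\frac{f(O)}{h(r)}\left(1+\frac{24\alpha+132\,(2\log_2(ed))^r\,\sigma_r(T)}{\gamma r}\right)^{-1}.$$

*Proof.* The $bs\le M-k$ samples of a phase can be drawn in advance, so one machine performs steps 1 and 2 in one round. In a second round, each machine evaluates its share of at most $M-k$ features against $L_t$. The remaining steps need no further evaluations.

Since $(M-k)/b\ge MT/(2k)\ge T$, we have $s\ge T$ and $s\ge MT/(4k)$. Thus $W\kappa/s\le1$ and $W/s\le4k/M$. Also $Z=ed$ and $4e<11$. Hence
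$$\Gamma\le2\alpha+11\,(2\log_2(ed))^r\sigma_r(T),$$
and Lemma 4 applies. ∎

The features may be split among the machines arbitrarily. The algorithm does not use $\gamma$, $\nu$, $\alpha$ or $r$.

## 4 Stochastic Greedy in Parallel

With $s=1$, step 1 makes no comparisons. A whole phase is then a single adaptive round.

**Theorem 2.** *Let $s=1$, $W=T/\ln d$ and $2r\le T\le k$. Algorithm 1 uses $T$ adaptive rounds, each with at most $d+2$ evaluations on sets of size at most $k$. For every $f\in\mathcal F(\gamma,\nu)$,*
$$\mathbb E[f(A_T)]\ge\frac{f(O)}{h(r)}\left(1+\frac{84\alpha+6\,(4\log_2d)^r\,k/T^{r+1}}{\gamma r}\right)^{-1}.$$

*Proof.* The sets $B_b$, $L_t$ and $L_t\cup\{j\}$ are known before any evaluation in phase $t$. Their values determine the rest of the phase.

Here $Z=d^2$, so $\kappa\le4(\log_2d)/T$ and $W\kappa\le4/\ln2<6$. Thus
$$\Gamma\le7\alpha+(4\log_2d)^r\frac{k}{2T^{r+1}},$$
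and Lemma 4 applies. ∎

In particular, for fixed $r$, the ratio $1/\big(h(r)(1+O(1/(\gamma r)))\big)$ is attained in $O(k^{1/(r+1)}\log d)$ adaptive rounds.

## 5 The Optimal Tradeoff

In this section we show that the thresholds and step heights above are optimal. Fix $r\ge2$, $\gamma\in(0,1)$, $\epsilon\in(0,1)$ and $M\ge k$. Put
$$T=R+1,\qquad H=h(r),\qquad \xi=\epsilon/13,\qquad \Lambda=\ln(ed\ell),$$
and assume
$$\sigma_{r-1}(R+1)\ge\frac{48H^2\Lambda}{\xi^3(1-\gamma)}. \tag{4}$$

**Parameters.** Let
$$\lambda=\frac\xi T,\qquad n=\Big\lfloor\frac{\xi k}{T^{r-1}}\Big\rfloor,\qquad n_0=\frac{\lambda n}H,\qquad M'=\frac{HM}\xi,\qquad q=\frac{n_0}{2M'} .$$
Write $\sigma=\sigma_{r-1}(T)$. Since $k/T^r\ge\sigma$, we have $n\ge1$, and so $n\ge\xi k/(2T^{r-1})$. This gives
$$n_0\ge\frac{\xi^2\sigma}{2H},\qquad qT(d/k)^{1/(r-1)}\ge\frac{\xi^3\sigma}{4H^2}\ge1 .$$
Therefore
$$n\ge n_0\ge\frac{24H\Lambda}{\xi(1-\gamma)},\qquad dq^{r-1}\ge\frac k{T^{r-1}}\ge2n. \tag{5}$$

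**Hidden groups.** Let $D_1,\dots,D_T$ be independent random subsets of $[d]$, each containing every feature independently with probability $q$. Let $\mathcal J$ be the family of sets $J\subseteq[T]$ with $1\le|J|\le r-1$. Its size $N$ is at most $T^{r-1}\le d$. Put $D_J=\bigcap_{t\in J}D_t$ and
$$G(S)=\min\left\{H,\ \frac{\xi|S|}k+\min_{J\in\mathcal J}\Big[h(|J|)+\frac Hn|S\cap D_J|\Big]\right\}.$$
A feasible set that nearly misses one group has value about $1$. A set with $n$ features in every $D_J$ has value $H$.

**Smoothing.** We modify $G$ so that it becomes weakly submodular and reveals only one group per round. Let
$$p=\frac{2H\Lambda}\xi,\qquad c_J=h(|J|)+2\lambda\max J,\qquad a_J(S)=\lambda+\frac Hn|S\cap D_J| .$$
Define
$$\Psi(\theta,a)=\theta-\sum_{J\in\mathcal J}\frac{(\theta-c_J)_+^{\,p+1}}{(p+1)\,a_J^{\,p}},\qquad F(S)=\max_{\theta\in\mathbb R}\Psi(\theta,a(S)).$$
The hard objective has $f(\emptyset)=0$ and, for nonempty $S$,
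$$f(S)=\min\{H,\ F(S)+\xi|S|/k\}+5\xi .$$

**Lemma 5.** *For every choice of the groups, $f\in\mathcal F(\gamma,\nu)$. Moreover, $G(S)+4\xi\le f(S)\le G(S)+8\xi$ for all nonempty $S$.*

Say that a random objective $f$ is *layered* if, for each $t\le R$, there is a function $f_t$ determined by $D_1,\dots,D_t$ such that $f(S)=f_t(S)$ whenever $|S\cap D_t|\le n_0$.

**Lemma 6.** *The objective above is layered.*

**Lemma 7.** *Suppose that $M'\ge k$, $qM'\le n_0/2$, and $f$ is layered. Run any algorithm for $R$ rounds on $\ell'$ machines with memory $M'$. Its output contains more than $n_0$ features of $D_T$ with probability at most $\ell'Te^{-n_0/6}$.*

**Theorem 3.** *Assume (4). For every randomized algorithm with memory $M$, $\ell$ machines and $R$ rounds, there are $f\in\mathcal F(\gamma,\nu)$ and a set $O$, with $|O|\le\epsilon k$ and $f(O)>0$, such that*
$$\mathbb E[f(\mathrm{output})]\le\frac{1+\epsilon}{h(r)}\,f(O).$$
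*This remains true if the algorithm may also evaluate $f$ on $\ell$ sets of arbitrary size in each round.*

*Proof.* Every set larger than $M'\ge Hk/\xi$ has the known value $H+5\xi$. Every smaller set can be treated as a block. So we may assume that the algorithm only uses blocks, with $2\ell$ machines of memory $M'$.

Let $\mathcal E$ be the event that $|D_J|\ge n$ for all $J\in\mathcal J$. By (5) and a Chernoff bound, $\mathcal E$ fails with probability at most $Ne^{-n/4}$. On $\mathcal E$, form $O$ by taking $n$ features from each $D_J$. Then $|O|\le Nn\le\xi k$ and $f(O)\ge G(O)=H$.

By (5), the failure probabilities of $\mathcal E$ and of Lemma 7 add up to at most
$$3d\ell\,e^{-n_0/6}\le\exp(2\Lambda-4H\Lambda/\xi)\le\xi/(2H).$$

Suppose the output $S$ has at most $n_0$ features of $D_T$. The index $J=\{T\}$ shows that $G(S)\le1+\lambda+\xi$, so $f(S)\le1+10\xi$. Since $f\le2H$ everywhere, the expected value of the output is at most $1+11\xi$.

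Conditional on $\mathcal E$, this expectation is at most $(1+11\xi)/(1-\xi)\le1+\epsilon$. Some choice of groups in $\mathcal E$ therefore has the stated property. ∎

Our main result combines the two bounds. Let $\rho$ be the supremum of the ratios $\mathbb E[f(\mathrm{output})]/f(O)$ that an algorithm can guarantee over all $f\in\mathcal F(\gamma,\nu)$ and all $|O|\le\alpha k$.

**Theorem 4.** *Fix $\gamma\in(0,1)$, $\nu,\alpha\in(0,1]$ and $r\ge2$. Let $d\to\infty$ with $M\ge2k$, $R\ge4r$ and $d\le\ell\le d^{O(1)}$. Suppose that*
$$\sigma_{r-1}(R)/\log d\to\infty\qquad\text{and}\qquad\sigma_r(R)(\log d)^r\to0 .$$
*Then*
$$\frac1{h(r)}\Big(1+\frac{24\alpha}{\gamma r}\Big)^{-1}-o(1)\ \le\ \rho\ \le\ \frac1{h(r)}+o(1).$$

*Proof.* The first hypothesis implies $R\le k$ for large $d$. Changing $R$ by a constant factor changes $\sigma_r$ and $\sigma_{r-1}$ by constant factors. Apply Theorem 1 with $T=\lfloor R/2\rfloor$, and Theorem 3 with an arbitrarily small fixed $\epsilon<\alpha$. ∎

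When $k$, $M$ and $R$ are fixed positive powers of $d$, every $\sigma_r(R)$ is a power of $d$. Apart from the boundaries between steps, either Theorem 4 applies or $\sigma_1$ is polynomially small. In the latter case Theorem 1 gives the top step, $1/h(1)=1$. The two bounds meet as $\alpha/(\gamma r)\to0$, and their common value does not depend on $\gamma$.

For example, let $k=d^c$ with $0<c<1$, let $R$ be a large constant, and let $M=k(d/k)^\vartheta$.

| Memory exponent | Step height $1/h(r)$ |
|---|---|
| $1/2<\vartheta<1$ | $\nu/2$ |
| $1/3<\vartheta<1/2$ | $\nu^2/(2+\nu)$ |
| $1/4<\vartheta<1/3$ | $\nu^2/4$ |
| $1/r<\vartheta<1/(r-1)$ | $\Theta(r^{-\log_2(2/\nu)})$, and exactly $1/r$ if $\nu=1$ |

The first row shows that no constant number of rounds removes the factor $\nu/2$ of [1].

For the adaptive model, apply Theorem 3 with $M=k$ and $d\ge k^r$. Exceeding $1/h(r)$ by a constant then takes $\Omega((k/\log d)^{1/r})$ rounds. So the exponents in Theorem 2 are optimal as well.

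## 6 Support Selection for General Functions

We return to objectives of the form (1). Elenberg et al. [3, Theorem 1] show the following. If $g$ is smooth, $m$-strongly concave, and $L_1$-smooth along each coordinate, then $f$ has submodularity ratio at least $m/L_1$. The staircase persists for such objectives.

**Theorem 5.** *Fix $r\ge2$, $R\ge1$, $\nu\in(0,1]$ and $\gamma,\epsilon\in(0,1)$. There is a constant $C$ such that the following holds whenever $M\ge k$ and $\sigma_{r-1}(R+1)\ge C\ln(ed\ell)$. For algorithms that use only blocks, the conclusion of Theorem 3 holds with an objective $f\in\mathcal F(\gamma,\nu)$ of the form (1). For some $m>0$, its function $g$ is $m$-strongly concave on $\mathbb R^d$ and $(m/\gamma)$-smooth along each coordinate.*

The situation changes if $g$ is jointly smooth on the optimal support. Suppose that $g$ is $m_\star$-strongly concave and $L_\star$-smooth on vectors supported on $O$. Lemmas 8 and 9 of [1] give, for $S\subseteq O$,
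$$\frac{\|\nabla g(\mathbf 0)_S\|^2}{2L_\star}\le f(S)\le\frac{\|\nabla g(\mathbf 0)_S\|^2}{2m_\star}. \tag{6}$$

**Corollary 1.** *Suppose that $f$ has submodularity ratio at least $\gamma$ and satisfies (6). If $8\log_2d\le T\le k$, the algorithm of Theorem 2 has*
$$\mathbb E[f(A_T)]\ge\frac{\gamma\,m_\star}{170\,L_\star}f(O).$$

*Proof.* Fix a run and draw a good phase $t$ uniformly. Let $O_t=\{j\in O:x_t(j)\le W\}$. Here $\kappa\le1/2$, so each $j\in O$ lies in $O_t$ with probability at least $1/2$. By (6), the mean of $f(O_t)$ is at least $m_\star f(O)/(2L_\star)$.

On the other hand, $f(O_t)\le V+\gamma^{-1}\sum_{j\in O_t}f(j\mid L_t)$. By Lemmas 2 and 3 and the bound $W\kappa<6$, this has mean at most $V+28U/\gamma$. Taking expectations over the run gives
$$\frac{m_\star}{2L_\star}f(O)\le\Big(1+\frac{84}\gamma\Big)\mathbb E[V]\le\frac{85}\gamma\,\mathbb E[V].\qquad\blacksquare$$

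For linear regression with unit-norm columns and covariance matrix $\mathbf C$, we may take $\gamma$ to be the smallest $2k$-sparse eigenvalue of $\mathbf C$ [2]. We may also take $m_\star/L_\star=\lambda_{\min}(\mathbf C_O)/\lambda_{\max}(\mathbf C_O)$. Corollary 1 then matches the order of the distributed bound in [1] with $O(\log d)$ adaptive rounds. Unlike the bound of [13], it does not depend on the largest sparse eigenvalue of the whole design.

## 7 Conclusion

We determined how memory and rounds trade against quality for weakly submodular, weakly subadditive objectives. The thresholds are tight up to logarithmic factors, and the step heights are tight up to a factor $1+O(\alpha/(\gamma r))$. The exact heights for $\alpha=1$ and small $\gamma r$ are not determined here. Nor do our lower bounds cover least squares, or algorithms that access $g$ other than through values of $f$.

## A Proofs

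### A.1 Distributed Greedy

**Proof of Lemma 1.** Assign each $j\in O$ to an index $i$ that minimizes $f(j\mid L_i)$. This partitions $O$ into $O_1,\dots,O_r$. Monotonicity and Definition 1 give
$$f(O_i)\le f(L_i)+\gamma^{-1}\sum_{j\in O_i}f(j\mid L_i).$$
It remains to show that $f(O)\le\frac{h(r)}r\sum_if(O_i)$.

Let $2^v\le r<2^{v+1}$. Take a full binary tree with $2^{v+1}-r$ leaves at depth $v$ and $2(r-2^v)$ leaves at depth $v+1$. The sum of $\nu^{-\mathrm{depth}}$ over its leaves is $h(r)$.

Place the parts at the leaves and apply Definition 2 at every internal node. This gives $f(O)\le\sum_i\nu^{-\mathrm{depth}(i)}f(O_i)$. Average over the $r$ cyclic shifts of the placement. ∎

**Proof of Lemma 2.** We have $f(A_{t-1})\le f(L_t)\le f(B_b)\le f(A_t)$, so $f(L_t)\le V$.

Let $\Delta_t=f(A_t)-f(A_{t-1})$. Step 5 gives $\max_jf(j\mid L_t)\le\Delta_t$. Since $I$ is uniform and independent of the samples,
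$$\mathbb E[b\tau_t]=\mathbb E[f(B_b)-f(B_0)]\le\mathbb E[\Delta_t].$$

Now condition on the earlier phases, on $I$ and on $B_I$. Let $Y_1,\dots,Y_s$ be the gains of the features drawn at step $I+1$. Let $Y_{s+1}$ be the gain of one more independent draw. These variables are nonnegative and i.i.d., and $\tau_t=\max_{i\le s}Y_i$. Conditionally,
$$\mathbb E[\bar e_t]=\mathbb E[(Y_{s+1}-\tau_t)_+]=\mathbb E\Big[\max_{i\le s+1}Y_i\Big]-\mathbb E[\tau_t].$$

Deleting a random one of the $s+1$ variables preserves their maximum with probability at least $s/(s+1)$. Hence $\mathbb E[\tau_t]\ge\frac s{s+1}\mathbb E[\max_{i\le s+1}Y_i]$, and so $\mathbb E[s\bar e_t]\le\mathbb E[\tau_t]$.

Bounding the maximum in $u_t$ by the sum gives $\mathbb E[u_t]\le3\,\mathbb E[\Delta_t]$. Summing over $t$ gives $\mathbb E[U]\le3\,\mathbb E[V]$.

Finally, $bT\ge k/2$. A good phase therefore has $\tau_t\le4U/k$, $\bar e_t\le4U/(ks)$, and all gains at most $2U/T$. The last claim follows from $f(j\mid L_t)\le\tau_t+\bar e_tx_t(j)$. ∎

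**Proof of Lemma 3.** Since $\sum_jp_t(j)x_t(j)\le1$, each phase multiplies the total weight by at most $1+1/W$. Thus $\sum_jw_T(j)\le Z$.

The first claim follows from $w_T(j)=\prod_t(1+x_t(j)/W)$ and the inequality $1+z\ge2^{\min\{z,1\}}$ for $z\ge0$.

Keeping the $r$ largest factors of this product gives $(y_j/W)^r\le w_T(j)$. By Hölder's inequality, $\sum_{j\in O}y_j\le k^{1-1/r}WZ^{1/r}$. ∎

### A.2 The Optimal Tradeoff

The function $\Psi(\cdot,a)$ is concave, and its maximizer $\theta$ solves
$$\sum_J\big((\theta-c_J)_+/a_J\big)^p=1 .$$
In particular,
$$\theta\le c_J+a_J\quad\text{for every index }J. \tag{7}$$

**Proof of Lemma 5.** *Approximation.* Let $z=\min_J(c_J+a_J(S))$. By (7), $F(S)\le z$.

Put $\zeta=\xi/(2H)$, so that $p=\Lambda/\zeta$. Take
$$\theta=\min_J\big(c_J+(1-\zeta)a_J(S)\big)\ge(1-\zeta)z .$$
Every ratio $(\theta-c_J)_+/a_J(S)$ is at most $1-\zeta$. The sum in $\Psi$ is therefore at most $\theta Ne^{-\zeta p}/(p+1)\le\zeta\theta$. Hence $F(S)\ge(1-\zeta)^2z\ge(1-\xi/H)z$.

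Each $c_J+a_J(S)$ exceeds the corresponding bracket in $G$ by an amount in $[0,3\xi]$. It follows that
$$G(S)-\xi\le\min\{H,F(S)+\xi|S|/k\}\le G(S)+3\xi,$$
which gives the stated bounds.

*Subadditivity.* We first show that $G(A\cup B)\le(G(A)+G(B))/\nu$. This is clear if $G(A)$ or $G(B)$ equals $H$. Otherwise, let $J$ and $J'$ attain the two minima.

- If $|J\cup J'|\ge r$, then (3) gives $G(A\cup B)\le H\le(h(|J|)+h(|J'|))/\nu$.
- If $|J\cup J'|<r$, use the index $J\cup J'$. The claim follows from (3) and
$$|(A\cup B)\cap D_{J\cup J'}|\le|A\cap D_J|+|B\cap D_{J'}| .$$

For nonempty $A$ and $B$ we conclude that
$$f(A\cup B)\le\frac{G(A)+G(B)+8\xi}\nu\le\frac{f(A)+f(B)}\nu .$$
If either set is empty, the inequality is immediate.

*Monotonicity and submodularity ratio.* The function $\Psi$ is nondecreasing in $a$, so $F$ and $f$ are monotone. The map $(x,a)\mapsto x_+^{p+1}/a^p$ is the perspective of a convex function. Thus $\Psi$ is jointly concave, and it is differentiable.

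Fix disjoint $L$ and $S$. Let $\theta$ be the maximizer for $L$, and let $\Psi_J=\partial\Psi/\partial a_J$ at $(\theta,a(L))$. Since $\partial\Psi/\partial\theta=0$ there, concavity gives
$$F(L\cup S)-F(L)\le\frac Hn\sum_{j\in S}\ \sum_{J:\,j\in D_J}\Psi_J .$$

Now add a single $j\in S$ and keep $\theta$ fixed. Each $a_J$ with $j\in D_J$ grows by $H/n=\lambda/n_0\le a_J/n_0$. The derivative in $a_J$ is proportional to $a_J^{-(p+1)}$. By (5), it therefore stays at least
$$(1+1/n_0)^{-(p+1)}\Psi_J\ge\Big(1-\frac{p+1}{n_0}\Big)\Psi_J\ge\gamma\Psi_J .$$
So $F(j\mid L)\ge\gamma\frac Hn\sum_{J:\,j\in D_J}\Psi_J$, and $F$ satisfies Definition 1.

Adding a nonnegative modular function preserves this property. So does truncation at $H$, because $\sum_j\min\{v,z_j\}\ge\min\{v,\sum_jz_j\}$ for nonnegative $v$ and $z_j$. Up to a constant shift, $f$ is this truncated function plus a positive multiple of the submodular function $\mathbf 1[S\ne\emptyset]$. Hence $f$ satisfies Definition 1. ∎

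**Proof of Lemma 6.** Define $\Psi^{(t)}$ and $f_t$ by the same formulas, keeping only the indices $\{1\},\dots,\{t\}$.

Suppose that $|S\cap D_t|\le n_0$, so that $a_{\{t\}}(S)\le2\lambda$. As in (7), the maximizer $\theta$ of $\Psi^{(t)}(\cdot,a(S))$ is at most $1+2\lambda(t+1)<2$.

An omitted singleton has $c_J\ge1+2\lambda(t+1)$, and any larger index has $c_J\ge h(2)\ge2$. All omitted terms therefore vanish at $\theta$. Since $\Psi\le\Psi^{(t)}$ everywhere, the two maxima agree. ∎

**Proof of Lemma 7.** Consider an auxiliary run in which round $t$ is answered using $f_t$. Its blocks in round $t$ depend only on the coins and on $D_1,\dots,D_{t-1}$. Regard its output as a block of round $T$.

A block of round $t$ is then independent of $D_t$. Its intersection with $D_t$ has binomial size, with mean at most $n_0/2$. By a Chernoff bound, this size exceeds $n_0$ with probability at most $e^{-n_0/6}$.

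There are at most $\ell'T$ blocks. If none of them exceeds the bound, induction on the rounds shows that the real and auxiliary runs coincide. ∎

### A.3 Support Selection

**Proof of Theorem 5.** Keep $T,H,\xi,\Lambda,\lambda,n,\mathcal J,N$ and $c_J$ from Section 5. Now set
$$m=\frac{\xi n}{HN},\qquad n_0=\lambda m,\qquad q=\frac{n_0}{2M},$$
and draw the groups with this $q$. Here $n_0=\Theta(k)$, with constants that depend only on the fixed parameters. For large $C$, the hypothesis gives
$$n\ge n_0\ge\max\Big\{\frac{24H\Lambda}\xi,\ \frac{N+1}{1-\gamma}\Big\},\qquad dq^{r-1}\ge2n .$$

*Construction.* Add two indices to $\mathcal J$. The index $\bot$ has $c_\bot=0$ and $D_\bot=[d]$. The index $\top$ has $c_\top=H$ and $D_\top=\emptyset$. For a distribution $\mu$ on the indices, put
$$\pi_j(\mu)=\sum_{J:\,j\in D_J}\mu_J,\qquad Q(\mu)=\sum_{J\ne\bot}\mu_J^2,\qquad\Phi(\mu)=\sum_Jc_J\mu_J+\frac\lambda2Q(\mu).$$
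Define
$$g(\mathbf x)=\min_\mu\Big\{\Phi(\mu)+\sum_jx_j\pi_j(\mu)\Big\}-\frac m2\|\mathbf x\|^2 .$$
Then $g(\mathbf 0)=0$ and $g$ is $m$-strongly concave.

In the $N+1$ free coordinates $(\mu_J)_{J\ne\bot}$, the function $\Phi$ is $\lambda$-strongly convex. Each $\pi_j$ is affine in them, with squared gradient norm at most $N+1$. By conjugate duality, $g$ is smooth, and its smoothness along a coordinate is at most $m+(N+1)/\lambda\le m/\gamma$.

The submodularity ratio is thus at least $\gamma$. By the minimax theorem, the objective (1) is
$$f(S)=\min_\mu\Big\{\Phi(\mu)+\frac1{2m}\sum_{j\in S}\pi_j(\mu)^2\Big\}. \tag{8}$$

*Subadditivity.* For $J,J'\in\mathcal J$, let $J\vee J'$ be $J\cup J'$ if this set has fewer than $r$ members, and $\top$ otherwise. Let $\bot$ be neutral and $\top$ absorbing for $\vee$. By (3) and the definition of the offsets,
$$c_{J\vee J'}\le(c_J+c_{J'})/\nu-2\lambda\,\mathbf 1[J\ne\bot,\ J'\ne\bot].$$

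Let $\mu$ and $\mu'$ attain (8) for $A$ and $B$. Let $\mu''$ be the law of $J\vee J'$ for independent $J\sim\mu$ and $J'\sim\mu'$. Put $v=(1-\mu_\bot)(1-\mu'_\bot)$.

The number $Q(\mu'')$ is the probability that two independent copies of $J\vee J'$ agree and differ from $\bot$. This event splits into three cases.

- Both copies of $J'$ are $\bot$. This contributes at most $Q(\mu)$.
- Both copies of $J$ are $\bot$. This contributes at most $Q(\mu')$.
- Some copy of each differs from $\bot$. This contributes at most $4v$.

The extra term $\frac\lambda2\cdot4v$ cancels against the saving $2\lambda v$ in the offsets. So $\Phi(\mu'')\le(\Phi(\mu)+\Phi(\mu'))/\nu$. Also $\pi_j(\mu'')\le\min\{\pi_j(\mu),\pi_j(\mu')\}$. Using $\mu''$ in (8) gives $f(A\cup B)\le(f(A)+f(B))/\nu$.

*Layering.* Define $f_t$ by restricting $\mu$ in (8) to the indices $\bot,\{1\},\dots,\{t\}$. Suppose that $|S\cap D_t|\le n_0$, and consider a restricted minimizer.

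Its partial derivative in $\mu_{\{t\}}$ is at most $c_{\{t\}}+\lambda+n_0/m=c_{\{t\}}+2\lambda$. At every omitted index $J$, the derivative is at least $c_J\ge c_{\{t\}}+2\lambda$. The restricted minimizer therefore satisfies the optimality conditions on the whole simplex, and $f(S)=f_t(S)$.

*Values.* On the event $\mathcal E$, choose $O$ as in Theorem 3. With $u=1-\mu_\top$,
$$\sum_{j\in O}\pi_j(\mu)^2\ge n\sum_{J\ne\top}\mu_J^2\ge\frac{nu^2}{N+1}.$$
Hence
$$f(O)\ge\min_u\Big\{H(1-u)+\frac{nu^2}{2m(N+1)}\Big\}\ge H-\frac{H^2m(N+1)}{2n}\ge(1-\xi)H .$$

The point mass at $\top$ shows that $f\le2H$. The point mass at $\{T\}$ shows that $f(S)\le1+3\xi$ whenever $|S\cap D_T|\le n_0$.

Apply Lemma 7 with $M'=M$. As before, the failure probabilities add up to at most $\xi/(2H)$. Conditional on $\mathcal E$, the expected value of the output is thus at most $(1+4\xi)/(1-\xi)$. Since $(1+4\xi)/(1-\xi)^2\le1+\epsilon$, some choice of groups in $\mathcal E$ proves the theorem. ∎
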